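# Sup-norm expansions for the maximum likelihood estimator by maximization over a cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recent paper Spokoiny (2025) gives finite-sample sup-norm expansions for the maximum likelihood estimator in concave models with a diagonally dominant information matrix. The proof goes through semiparametric plug-in estimation and the convergence of coordinate ascent. We give a short direct proof: maximize the likelihood over a cube, and check by Taylor's formula that the gradient never points out of the cube. The original statement needs two corrections, one in the formula for the dominance parameter and one in a numerical constant. Explicit examples show that neither can be avoided.

*AMS Subject Classification:* Primary 62F10. Secondary 62E17, 90C31.

*Keywords:* Fisher expansion, sup-norm, perturbed optimization, diagonal dominance.

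## 1 Introduction

Gao et al. (2023) showed that, in the Bradley–Terry–Luce (BTL) model, the maximum likelihood estimator (MLE) can be expanded entry by entry even when comparisons are very sparse. Spokoiny (2025, Theorem 3.1) formulated a general result of this kind. It concerns a concave log-likelihood with a linear stochastic part and a diagonally dominant information matrix $F$. With $D^2=\operatorname{diag}(F)$ and the score $\nabla\zeta$, its central claim is

$$
\bigl\|D^{-1}\{F(\tilde\upsilon-\upsilon^*)-\nabla\zeta\}\bigr\|_\infty\le \tau_\infty\|D^{-1}\nabla\zeta\|_\infty^2 ,
$$

where $\tau_\infty$ is an explicit smoothness constant. Only the sup-norm of the score appears. Hence the bound is useful once the effective sample size exceeds a multiple of $\log p$, where $p$ is the dimension.

The original proof treats each coordinate as a target and the others as a nuisance parameter. It imports a perturbation result (Proposition B.1 there) and derives expansions for partial maximizers (Propositions 4.1, 4.5 and 4.6, with five auxiliary lemmas). It then appeals to the convergence of coordinate ascent and sums a Neumann series. The later treatment in Spokoiny (2026) also obtains the sup-norm bounds from expansions of partial optimizers.

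### Contribution of this paper

**A direct proof.** We never solve a partial problem. Taylor's formula bounds the nonlinear part of the gradient on a cube around $\upsilon^*$. By diagonal dominance, the gradient does not point outwards on any face. So a maximizer over the cube is a stationary point, and the expansions are rearrangements of the stationarity equation. The argument uses only elementary calculus. It also removes two side conditions and gives a simpler constant.

**The statement.** Read literally, Theorem 3.1 of Spokoiny (2025) is false, for two reasons.

1. That paper has two formulas for the dominance parameter: an operator norm in its Section 4.2, which the proof uses, and a Euclidean row norm in its Section 3. The theorem fails with the second. We use the first, as does Spokoiny (2026).
2. Even then, $\tau_\infty$ is too small in part of the parameter range, by a factor of at most $7/6$.

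We obtain all the conclusions with the original constants in the regime of a small dominance parameter, for which the theorem was intended. We also obtain them when the three smoothness constants have a common value. In the remaining cases the original conclusions hold once the smallness threshold $\sqrt2-1$ is lowered to $\sqrt{12/7}-1$. This is the largest threshold that is valid in general.

**Related arguments.** The cube and the smoothness condition come from Spokoiny (2025), and two of our three Taylor estimates correspond to Lemmas C.1 and C.4 there. A sign condition on opposite faces is the hypothesis of the Poincaré–Miranda theorem (Miranda, 1940); for a gradient field, maximization replaces that theorem. The bound on the inverse of a diagonally dominant matrix is classical; see Varah (1975).

Solving a restricted problem and then verifying global optimality is the pattern of the primal–dual witness method (Wainwright, 2009). Ravikumar et al. (2011) apply Brouwer's theorem on a sup-norm ball, and Kuchibhotla (2018) derives deterministic expansions from estimating equations. For entrywise results in the BTL model on general graphs, see Han et al. (2026) and Yang and Ma (2026). Our proof of the theorem relies on none of these results.

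**Organization of the paper.** Section 2 states the theorem for the MLE. Section 3 gives the deterministic result behind it. Section 4 shows that the corrections are necessary. Appendix A contains the proofs for Sections 2 and 3.

## 2 Sup-norm bounds for the MLE

Let $L(\upsilon)$ be a random function on an open convex set $\Upsilon\subseteq\mathbb R^p$, and let $f=\mathbb EL$. We impose the following conditions.

**$(\zeta)$** *The gradient $\nabla\zeta$ of $\zeta=L-f$ does not depend on $\upsilon$.*

**$(\mathcal C)$** *The function $f$ is concave and three times differentiable, and it attains its maximum at $\upsilon^*$. The matrix $F=-\nabla^2f(\upsilon^*)$ has a positive diagonal.*

Put $D=\operatorname{diag}(D_1,\dots,D_p)$ with $D_j=\sqrt{F_{jj}}$, and define

$$
B=D^{-1}FD^{-1},\qquad \Delta=I_p-B,\qquad
\rho=\sup_{\|z\|_\infty\le1}\|\Delta z\|_\infty=\max_j\sum_{m\ne j}\frac{|F_{jm}|}{D_jD_m}. \tag{2.1}
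$$

Smoothness is expressed through the standardized function $h(u)=f(\upsilon^*+D^{-1}u)$ and the cubes $K_r=[-r,r]^p$.

**$(\mathcal T^*_\infty)$** *The domain of $h$ contains $K_{r_\infty}$. For every $j$, all $u,s\in K_{r_\infty}$ and all $z\in\mathbb R^p$ with $s_j=z_j=0$,*

$$
|\partial_j^3h(u)|\le\tau_3,\qquad
|\langle\nabla\partial_j^2h(s),z\rangle|\le\tau_{21}\|z\|_\infty,\qquad
|\langle\nabla^2\partial_jh(s),z^{\otimes2}\rangle|\le\tau_{12}\|z\|_\infty^2 .
$$

This is the condition of Spokoiny (2025) in standardized coordinates, except that the first bound is required there on the larger range $|u_j|\le2r_\infty$. Set

$$
\tau=\tau_3+2\tau_{21}+\tau_{12},\qquad \tau_\sharp=\frac{\tau}{(1-\rho)^2}.
$$

We leave the constant $c$ in the remainder free, so that one statement covers both $\tau_\sharp$ and the original constant.

**Theorem 2.1.** *Assume $(\zeta)$, $(\mathcal C)$, $(\mathcal T_\infty^*)$ and $\rho<1$. Write $a=\|D^{-1}\nabla\zeta\|_\infty$. Let $c\ge0$, and let $\Omega$ be an event on which*

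$$
\frac{\sqrt2\,a}{1-\rho}\le r_\infty,\qquad ca\le\sqrt2-1, \tag{2.2}
$$

$$
\tau_\sharp(1+ca)^2\le2c. \tag{2.3}
$$

*Then, on $\Omega$, the function $L$ attains its maximum at a point $\tilde\upsilon$ with*

$$
\|D(\tilde\upsilon-\upsilon^*)\|_\infty\le r_\infty, \tag{2.4}
$$

$$
\bigl\|D^{-1}\{F(\tilde\upsilon-\upsilon^*)-\nabla\zeta\}\bigr\|_\infty\le ca^2, \tag{2.5}
$$

$$
\|D(\tilde\upsilon-\upsilon^*-F^{-1}\nabla\zeta)\|_\infty\le\frac{ca^2}{1-\rho}, \tag{2.6}
$$

$$
\|D(\tilde\upsilon-\upsilon^*)-D^{-1}\nabla\zeta\|_\infty\le\frac{ca^2+\rho a}{1-\rho}. \tag{2.7}
$$

Spokoiny (2025) treats the MLE as unique, in which case it is this $\tilde\upsilon$. Remark 3.1 discusses the case of several maximizers.

The original theorem claims (2.4)–(2.7) under (2.2) with $c=\tau_\infty$, where $\omega=\tau_{21}r_\infty$ and

$$
\tau_\infty=2\tau_3+\frac{\tau_{21}}2+\frac{2(\tau_\circ+\tau_{21})}{(1-\rho)^2},\qquad
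\tau_\circ=\frac1{1-\omega}\Bigl(\rho\tau_{21}+\frac{\tau_{12}}2+\frac34\,\frac{(\rho+\omega/2)^2\tau_3}{(1-\omega)^2}\Bigr). \tag{2.8}
$$

It also assumes $\omega\le1/4$ and $\tau_{12}r_\infty\le1/4$. We need only $\omega<1$, and only in statements that involve (2.8).

**Corollary 2.2.** *Assume the conditions of Theorem 2.1 other than (2.3).*

*(i) The conclusions hold whenever $c\ge\tau_\sharp$. This covers $c=\frac76\tau_\infty$, and also the constant obtained from (2.8) by changing $3/4$ to $1$.*

*(ii) The conclusions hold with $c=\tau_\infty$ in each of the following cases:*

- *(a) $|7\rho-4|\ge\sqrt2$, in particular $\rho\le1/3$;*
- *(b) $\tau_{21}\ge2\tau_3/7$, in particular $\tau_3=\tau_{21}=\tau_{12}$;*
- *(c) $\tau_\infty a\le\sqrt{12/7}-1$ on $\Omega$.*

**Remark 2.1 (critical dimension).** Suppose that the entries of $D^{-1}\nabla\zeta$ are sub-Gaussian with variance proxy one. A union bound gives $a^2\le2(x+\log 2p)$ with probability at least $1-e^{-x}$. Suppose also that $\rho$ is bounded away from one and $\tau\lesssim N^{-1/2}$, where $N$ is the effective sample size. Then the requirement $\tau_\sharp a\le\sqrt2-1$ is met on this event once $N\ge C(x+\log2p)$.

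## 3 Linearly perturbed optimization on a cube

This section is deterministic. Given $A\in\mathbb R^p$, put $b=D^{-1}A$ and $a=\|b\|_\infty$. In the coordinates $u=D(\upsilon-\upsilon^*)$, the perturbed function $f(\upsilon)+\langle A,\upsilon\rangle$ equals, up to an additive constant,

$$
G(u)=h(u)+\langle b,u\rangle .
$$

Let $R(u)=\nabla h(u)+Bu$ be the nonlinear part of the gradient. Then

$$
\nabla G(u)=b-Bu+R(u)=b-u+\Delta u+R(u). \tag{3.1}
$$

**Proposition 3.1.** *Assume $(\mathcal C)$, $(\mathcal T^*_\infty)$ and $\rho<1$. Let $r\in[0,r_\infty]$ and $\delta=\tau r^2/2$ satisfy*

$$
a+\delta\le(1-\rho)r. \tag{3.2}
$$

*Then $G$ has a global maximizer in $K_r$. Every such maximizer $u^\circ$ satisfies*

$$
\|Bu^\circ-b\|_\infty\le\delta,\qquad
\|u^\circ-B^{-1}b\|_\infty\le\frac{\delta}{1-\rho}, \tag{3.3}
$$

$$
\|u^\circ-b\|_\infty\le\frac{\delta+\rho a}{1-\rho},\qquad
\|u^\circ-b-\Delta b\|_\infty\le\frac{\delta+\rho^2a}{1-\rho}. \tag{3.4}
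$$

The last bound is the additional expansion in Proposition 4.8 of Spokoiny (2025).

**Remark 3.1 (several maximizers).** If (3.2) is strict, the bounds hold for all global maximizers. Indeed, by (3.4), those in $K_r$ have sup-norm at most $(a+\delta)/(1-\rho)<r$. The set of maximizers is convex, meets $K_r$ and misses its boundary, so it lies in $K_r$. In Theorem 2.1 this applies whenever $a>0$ and (2.3) is strict.

## 4 Necessity of the corrections

In both examples $\upsilon^*=0$, $D=I_p$, and $f$ is strongly concave. To view them as statistical models, take $L(\upsilon)=f(\upsilon)+\langle\nabla\zeta,\upsilon\rangle$. Let $\nabla\zeta=A$ on an event $\Omega$ of probability $1-\varepsilon$, and $\nabla\zeta=-(1-\varepsilon)A/\varepsilon$ otherwise, so that $\mathbb EL=f$.

### 4.1 The dominance parameter

Section 3 of Spokoiny (2025) uses the Euclidean row norm $\max_j(\sum_m\Delta_{jm}^2)^{1/2}$ in place of (2.1). Lemma 4.7 there asserts that this is an upper bound for $\rho$, but it is a lower bound.

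Take $p=5$ and $f(\upsilon)=-\upsilon^\top F\upsilon/2$, with $F_{jj}=1$ and $F_{jm}=-1/8$ for $m\ne j$. Let $A=(1,\dots,1)^\top$. All third derivatives vanish, $a=1$, and $\tilde\upsilon=2A$. The Euclidean row norm is $1/4$, while $\rho=1/2$. With $1/4$ in place of $\rho$, bound (2.4) would give $2\le4\sqrt2/3$ and bound (2.7) would give $1\le1/3$. Both are false.

### 4.2 The smallness condition

When the mixed third derivatives vanish, condition (2.3) is exactly what the original conclusion requires.

**Proposition 4.1.** *Let $\tau_{12}=\tau_{21}=0$. Fix $\rho\in[0,1)$, $\tau_3>0$ and $a>0$ with $\tau_\infty a\le\sqrt2-1$, and put $c=\tau_\infty$. There is a model on $\mathbb R^2$ with these parameters, satisfying $(\zeta)$, $(\mathcal C)$ and $(\mathcal T^*_\infty)$ for every radius, in which (2.5) holds only if (2.3) does.*

*Proof.* By (A.3) below, $\tau_\sharp a\le\frac76(\sqrt2-1)<\frac12$. Hence the equation

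$$
a-(1-\rho)t+\tau_3t^2/2=0 \tag{4.1}
$$

has a root $t$ with $0<t<(1-\rho)/\tau_3$. Pick $t_1$ with $t<t_1<(1-\rho)/\tau_3$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to one on $[0,t]$ and to zero outside $[-t_1,t_1]$. Define $\phi$ by $\phi'''=\tau_3\chi$ and $\phi(0)=\phi'(0)=\phi''(0)=0$, and set

$$
f(\upsilon)=-\tfrac12(\upsilon_1^2+\upsilon_2^2)+\rho\,\upsilon_1\upsilon_2+\phi(\upsilon_1)+\phi(\upsilon_2),\qquad A=(a,a)^\top .
$$

Since $\phi''\le\tau_3t_1<1-\rho$, the function $f$ is strongly concave. Its mixed third derivatives vanish and $|\phi'''|\le\tau_3$, so $(\mathcal T_\infty^*)$ holds.

By (4.1), $\tilde\upsilon=(t,t)^\top$. The left side of (2.5) is therefore $(1-\rho)t-a=\tau_3t^2/2$. Write this number as $xa$. Then $t=(1+x)a/(1-\rho)$, and so

$$
\tau_\sharp a=\frac{2x}{(1+x)^2}.
$$

The right side increases on $[0,1]$. Bound (2.5) says that $x\le ca$, and $ca<1$. It thus forces $\tau_\sharp a\le2ca/(1+ca)^2$, which is (2.3). ∎

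For $\rho=4/7$ in this family, $\tau_\sharp=\frac76\tau_\infty$, and (2.3) becomes $\tau_\infty a\le\sqrt{12/7}-1$. So the threshold in case (c) of Corollary 2.2 cannot be increased.

For a numerical instance, take $\rho=4/7$, $\tau_3=3/7$, $a=4/21$ and $r_\infty=4\sqrt2/9$. Then $\tau_\infty=2$ and $\tau_\infty a=8/21<\sqrt2-1$, so all the original hypotheses hold. However, $t=2/3>r_\infty$, which violates (2.4). Also, the two sides of (2.5) are $42/441$ and $32/441$.

## A Technical proofs

### Proof of Proposition 3.1

*Step 1: the nonlinear part of the gradient.* Fix $u\in K_r$ and $j\le p$. Let $s$ be $u$ with its $j$th entry replaced by zero. Recall that $\nabla h(0)=0$, $\nabla^2h(0)=-B$ and $B_{jj}=1$. Apply Taylor's formula on the segment from $s$ to $u$ for the first line below, and on the segment from $0$ to $s$ for the other two. By $(\mathcal T_\infty^*)$,

$$
\begin{aligned}
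|\partial_jh(u)-\partial_jh(s)-u_j\,\partial_j^2h(s)|&\le\tau_3r^2/2,\\
|u_j\,\partial_j^2h(s)+u_j|&\le\tau_{21}r^2,\\
|\partial_jh(s)+(Bs)_j|&\le\tau_{12}r^2/2 .
\end{aligned}
$$

The three expressions inside the absolute values add up to $\partial_jh(u)+(Bu)_j=R_j(u)$. Hence

$$
\|R(u)\|_\infty\le\delta\qquad\text{for all }u\in K_r. \tag{A.1}
$$

*Step 2: maximization over the cube.* Let $u$ maximize $G$ over the compact set $K_r$. Suppose that $\partial_jG(u)>0$ for some $j$. Then $u_j=r$, since otherwise a small increase of $u_j$ would increase $G$. But then (3.1), (A.1) and (3.2) give

$$
\partial_jG(u)\le a-r+\rho r+\delta\le0,
$$

a contradiction. Likewise, $\partial_jG(u)<0$ would force $u_j=-r$, and then $\partial_jG(u)\ge-a+r-\rho r-\delta\ge0$. So $\nabla G(u)=0$, and by concavity $u$ is a global maximizer.

*Step 3: the expansions.* Any global maximizer $u^\circ\in K_r$ is stationary, so $Bu^\circ-b=R(u^\circ)$. With (A.1), this is the first bound in (3.3). Next, for every $w\in\mathbb R^p$,

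$$
\|Bw\|_\infty\ge\|w\|_\infty-\|\Delta w\|_\infty\ge(1-\rho)\|w\|_\infty .
$$

In particular, $B$ is invertible. The other three bounds follow by applying this inequality to the identities

$$
\begin{aligned}
B(u^\circ-B^{-1}b)&=R(u^\circ),\\
B(u^\circ-b)&=R(u^\circ)+\Delta b,\\
B(u^\circ-b-\Delta b)&=R(u^\circ)+\Delta^2b .
\end{aligned}
$$

∎

### Proof of Theorem 2.1

By $(\zeta)$, the function $L$ differs from $f+\langle\nabla\zeta,\cdot\rangle$ by a term free of $\upsilon$. On $\Omega$, take $A=\nabla\zeta$ and $r=(1+ca)a/(1-\rho)$. Condition (2.2) gives $r\le r_\infty$, and (2.3) gives

$$
\delta=\tfrac12\tau_\sharp(1+ca)^2a^2\le ca^2=(1-\rho)r-a .
$$

So Proposition 3.1 applies. Put $\tilde\upsilon=\upsilon^*+D^{-1}u^\circ$. Then $u^\circ\in K_r$ yields (2.4). Since

$$
Bu^\circ-b=D^{-1}\{F(\tilde\upsilon-\upsilon^*)-\nabla\zeta\},\qquad B^{-1}b=DF^{-1}\nabla\zeta,
$$

bounds (3.3) and (3.4) yield (2.5)–(2.7). ∎

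### Proof of Corollary 2.2

We check (2.3). By (2.2) we have $(1+ca)^2\le2$, so (2.3) holds whenever $c\ge\tau_\sharp$.

It remains to compare $\tau_\sharp$ with $\tau_\infty$. Replacing $\omega$ by zero does not increase (2.8), and collecting terms gives

$$
(1-\rho)^2(\tau_\infty-\tau_\sharp)\ \ge\ \Bigl(2(1-\rho)^2+\frac32\rho^2-1\Bigr)\tau_3+\frac{(1+\rho)^2}2\,\tau_{21}. \tag{A.2}
$$

The coefficient of $\tau_3$ equals $\{(7\rho-4)^2-2\}/14$, which is at least $-1/7$. So the right side of (A.2) is nonnegative in cases (a) and (b). In all cases it is at least $-\tau/7$, and therefore

$$
\tau_\sharp\le\tfrac76\,\tau_\infty . \tag{A.3}
$$

In case (c), this gives $\tau_\sharp(1+\tau_\infty a)^2\le\frac76\cdot\frac{12}7\,\tau_\infty=2\tau_\infty$.

Finally, changing $3/4$ to $1$ in (2.8) turns the coefficient of $\tau_3$ in (A.2) into $(2\rho-1)^2\ge0$. The modified constant is thus at least $\tau_\sharp$. ∎
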